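# How Hard Is It to Generalize Safety Across Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety that an agent acquires by imitation often fails to carry over to new tasks. Slutzky et al. (2026) asked whether training methods or safety itself are to blame, and gave evidence for the latter by comparing Lipschitz constants in linear-quadratic control with $H_\infty$-robustness. We answer the question in the same model, with nearly matching bounds on the cost of learning. Consider $m$-dimensional systems with known dynamics. The unsafe teacher can be imitated on unseen tasks in polynomial time, whereas imitating the safe teacher requires $2^{m^{\Omega(1)}}$ statistical queries. Coming within a factor $C$ of the safe teacher's worst-case cost, with any policy, has statistical query complexity $m^{\Theta(\log m/\log C)}$ for $C$ between $\log m$ and a fixed power of $m$. If Learning with Errors is exponentially hard, the lower bounds apply to the running time of every algorithm, up to a $\log\log m$ factor in the exponent. We also prove that the unsafe teacher is always within a factor $O(\log^2 m)$ of optimal safety. An efficient agent can therefore become far safer by imitating the unsafe teacher than any efficient agent can by learning from the safe one.

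## 1 Introduction

A multi-task agent is trained on some tasks and deployed on others. Safety requirements are hard to write down, so they are commonly conveyed through the demonstrations of a trusted teacher. Agents trained this way often complete new tasks while losing the teacher's caution.

Slutzky et al. (2026) proposed a model for studying this phenomenon. A task is the state cost matrix of a linear system. The unsafe teacher is the Linear-Quadratic Regulator (LQR), and the safe teacher is the $H_\infty$-optimal controller. Under commutativity and a stability margin, they showed that the safe teacher's Lipschitz constant, as a function of the task, can be much larger than the unsafe teacher's. As they note, a Lipschitz constant is only a surrogate for the difficulty of generalization. A steep mapping may be easy for a learner that knows its structure. Their central question thus remained open: *can a better training method, or a better representation, make safety generalize as readily as execution?*

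We prove that in the worst case it cannot, and we determine what safety costs. The table summarizes the results in the statistical query model, where they are unconditional. The safety factor is the ratio of the agent's worst-case cost on an unseen task to the optimal level.

| Teacher | Complexity of imitation on unseen tasks | Safety factor attainable with polynomial complexity |
|---|---|---|
| Unsafe | $\mathrm{poly}(m)$ | $O(\log^2 m)$ |
| Safe | at least $2^{m^{\Omega(1)}}$ | $m^{\epsilon}$ for every fixed $\epsilon>0$, but not $m^{o(1)}$ |

Under a standard lattice assumption, nearly the same lower bounds hold for all algorithms. They hold with exact demonstrations, with training and test tasks drawn from one distribution, and against nonlinear policies with memory. The upper bounds require only that the system be stable and polynomially conditioned.

The separation comes from what each teacher reveals. The unsafe teacher minimizes a sum, so each of its demonstrations gives linear equations in the unknown costs. The safe teacher minimizes a maximum. A demonstration may then show which precaution was needed while concealing which hazard made it necessary, and predicting the precaution can be as hard as decrypting a ciphertext.

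Slutzky et al. suggested learning representations in which safety depends simply on the task. Our lower bounds show that this cannot be done efficiently in general. Our upper bound supplies such a representation at the optimal complexity: the moments of the closed-loop response up to degree $O(\log m/\log C)$.

### 1.1 Paper Organization

Section 2 defines the learning problem, and Section 3 states the results with proof sketches. Sections 4 and 5 cover limitations and related work, and Section 6 concludes. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and $\ell^2$ for sequences. The Frobenius norm is $\|\cdot\|_F$, and logarithms are in base two. The dimension $m$ exceeds an absolute constant. All constants hidden in $O$, $\Omega$ and $\mathrm{poly}$ are absolute.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

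States $x_t\in\mathbb R^m$ and actions $u_t\in\mathbb R^{m'}$, where $m'\le m$, obey
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=0 .$$
A task is a matrix in $\Theta=\{Q\succeq0:\|Q\|_F\le1\}$. The action cost matrix $R\succ0$ is shared by all tasks. The worst-case cost of a deterministic causal policy $\pi$ is
$$J(\pi;Q)=\sup_{0<\|w\|<\infty}\frac{\sum_t \big(x_t^\top Qx_t+u_t^\top Ru_t\big)}{\|w\|^2}.$$
We identify a gain $K$ with the policy $u_t=Kx_t$, and write $A_K=A+BK$.

The *unsafe teacher* $K_{\rm unsafe}(Q)$ is the LQR of $(A,B,Q,R)$. The *safe teacher* $K_{\rm safe}(Q)$ is a gain minimizing $J(\cdot\,;Q)$, and $J^*(Q)$ denotes the minimum. Our upper bounds hold for any choice of minimizer. In our lower bounds the minimizer is unique, so they cover the Riccati-based choice of Slutzky et al. (Their square $B$ is obtained by adding inert actions, to which that choice assigns zero gain.)

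**Definition 1 (Regular Instance).** An instance consists of $(A,B,D,R)$ and a distribution $\mu$ over $\Theta$. It is *regular* if
$$\|A\|\le1-1/m,\qquad \|B\|,\|D\|,\|D^{-1}\|,\|R\|,\|R^{-1}\|\le m,$$
and $\|Q\|\ge1/m$ on the support of $\mu$.

Padding with inert states accommodates any other polynomial bounds. Considering the first time step and the gain $K=0$ shows that
$$m^{-3}\le J^*(Q)\le m^4. \tag{1}$$

### 2.3 Learning Across Tasks

A *learner* is a randomized algorithm. It receives $A$ and $B$, as rational matrices of polynomial bit length, and independent demonstrations $(Q,K(Q))$, where $Q\sim\mu$ and $K(\cdot)$ is one of the teachers. It then receives a fresh task $Q\sim\mu$ and returns a policy. It is not told $R$, $D$ or $\mu$. Its running time includes the time needed to compute an action.

**Definition 2 (Safety Factor).** Let $\Gamma=\sup_{Q\in\operatorname{supp}\mu}J^*(Q)$ be the level that the safe teacher guarantees. A learner is *$C$-safe* on an instance if its policy satisfies $J(\pi;Q)\le C\Gamma$ with probability at least $2/3$ over training and the fresh task.

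A *statistical query* (SQ) learner (Kearns, 1998) accesses demonstrations by requesting expectations $\mathbb E\,\phi(Q,K(Q))$ of functions with $|\phi|\le1$. It has *complexity* $T$ if it makes at most $T$ adaptive queries and tolerates an arbitrary error of $1/T$ in each answer. Its computation is unrestricted. This model includes training any architecture with bounded, inexact population gradients.

## 3 Theoretical Analysis

### 3.1 Hardness Assumption

Our SQ bounds need no assumption. The bounds on running time use Learning with Errors (LWE; Regev, 2009).

**Assumption 1 (LWE).** Let $p$ be the least prime above $n^3$, and let $s\in\mathbb F_p^n$ be uniform. An LWE sample is $(\alpha,\langle\alpha,s\rangle+e)$, where $\alpha$ is uniform and $e$ is a rounded Gaussian with standard deviation $n^2$. There is $c>0$ such that, for all large $n$, no circuit of size $2^{cn}$ distinguishes independent LWE samples from uniform ones with advantage $1/10$.

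The best known attacks in this regime take time $2^{\Theta(n)}$ (Herold et al., 2018).

### 3.2 Upper Bound for Learning from the Unsafe Teacher

We first bound the harm done by ignoring safety.

**Proposition 1.** On every regular instance, $J(K_{\rm unsafe}(Q);Q)\le O(\log^2m)\,J^*(Q)$ for all $Q\in\operatorname{supp}\mu$.

*Proof sketch (full proof in Appendix B.1).* The LQR's excess cost over a controller that knows future disturbances is governed by a triangular Toeplitz operator. Causality bounds each corner block of this operator by $\sqrt{J^*(Q)}$. The operator is assembled from $O(\log m)$ layers of such blocks. ∎

**Theorem 1.** For every $\epsilon\in(0,1)$ there is a learner from the unsafe teacher, with running time $\mathrm{poly}(m/\epsilon)$, that has the following guarantee. On every regular instance, with probability at least $1-\epsilon$, it returns a gain $\hat K$ with
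$$\|\hat K-K_{\rm unsafe}(Q)\|\le\epsilon\qquad\text{and}\qquad J(\hat K;Q)\le O(\log^2m)\,J^*(Q).$$
It can be implemented with SQ complexity $\mathrm{poly}(m/\epsilon)$.

*Proof sketch (full proof in Appendix B.2).* The optimality condition for a demonstrated gain is affine in $R$. We fit $R$ by least squares, and show that a small residual on a new task forces a small error in the gain. ∎

### 3.3 Lower Bound for Learning from the Safe Teacher

The following is our main result.

**Theorem 2.** For every $2\le C\le m$ there is a family of regular instances of dimension $m$, with common matrices $A$, $B$ and $D$, such that any learner from the safe teacher that is $C$-safe on the whole family obeys the following bounds.

1. If it is an SQ learner, its complexity is at least
$$m^{\Omega\left(\frac{\log m}{\log C+\log\log m}\right)-O(1)}.$$
2. Under Assumption 1, its running time is at least
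$$m^{\Omega\left(\frac{\log m}{(\log C+\log\log m)\log\log m}\right)-O(1)}.$$

*Proof sketch (full proof in Appendix C).* A task encodes a ciphertext, and $R$ encodes the key. The price of certain actions equals the probability that a verifier accepts a claimed proof of the plaintext. The true proof has two effects. It exhausts the worst-case budget, which forces the optimal gain to depend only on the ciphertext and the plaintext. It also makes a wrong decision very costly in one secretly located part of the system. Demonstrations can therefore be simulated without the key, while any $C$-safe policy reveals the plaintext. ∎

Theorems 1 and 2 give the following reversal.

**Corollary 1.** A polynomial-time learner from the unsafe teacher is $O(\log^2m)$-safe on all regular instances. Under Assumption 1, no polynomial-time learner from the safe teacher is even $2^{(\log m)^{0.99}}$-safe on all regular instances.

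The two teachers are compared on equal terms. Since $D$ is public in Theorem 2, both depend on the same unknown matrix $R$.

### 3.4 A Matching Upper Bound

**Theorem 3.** For every $C\ge1+1/m$ there is a learner from the safe teacher, with running time $m^{O(1+\log m/\log C)}$, that on every regular instance achieves $J(\pi;Q)\le C\Gamma$ with probability at least $1-1/m$. It can be implemented with SQ complexity of the same order.

*Proof sketch (full proof in Appendix D).* Up to a polynomial factor, the $q$-th power of the worst-case cost is a polynomial of degree $2q$ in the closed-loop response. Its coefficients are unknown, but matching the teacher's average moments controls all such polynomials at once. We match them within a semidefinite relaxation and round by Jensen's inequality. Taking a $q$-th root reduces the loss to $m^{O(1/q)}$. ∎

**Corollary 2.** There is $c>0$ such that, for $\log m\le C\le m^c$, the SQ complexity of $C$-safe learning from the safe teacher is $m^{\Theta(\log m/\log C)}$.

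### 3.5 Imitation Error and Unknown Disturbances

Slutzky et al. measure generalization by imitation error. For this measure the separation is much larger. It persists when $D$ is the only unknown, in which case the unsafe teacher can be computed without any data.

**Theorem 4.** The following lower bounds hold for SQ complexity and, under Assumption 1, for running time.

1. There is a family of regular instances with $\|K_{\rm safe}(Q)\|=1$ on which achieving $\|\hat K-K_{\rm safe}(Q)\|<1$ with probability $2/3$ requires $2^{m^{\Omega(1)}}$. The family can be chosen to have common $(A,B,D)$, or to have common $(A,B,R)$.
2. There is a family of regular instances with common $(A,B,R)$ on which $1.05$-safe learning from the safe teacher obeys the bounds of Theorem 2 with $C=2$.

The proof is in Appendix C. Part 1 says that no efficient learner reliably imitates better than the zero gain does.

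Weaker forms of Assumption 1 suffice to exclude polynomial time. Part 1 needs only superpolynomial hardness of LWE. Theorem 2 with polylogarithmic $C$ needs only hardness $2^{n^{0.51}}$.

## 4 Limitations

First, the lower bounds are worst-case over a constructed family. Some family is necessary, since a learner can hard-code any single system, but we make no claim about typical systems and report no experiments.

Second, the upper bounds assume that $A$ and $B$ are known. Theorem 3 also returns a linear policy with memory, and competes with the common level $\Gamma$ rather than with each $J^*(Q)$. In the lower bounds these benchmarks coincide.

Third, learners observe behavior but not realized costs. Realized costs would expose $R$ in Theorem 2, though they add nothing to a trajectory when $R$ is public, as in Theorem 4.

Fourth, when only $D$ is unknown, we place the best efficiently attainable factor between $1.05$ and $O(\log^2m)$, and leave its order open. Finally, we treat robustness to disturbances and not avoidance of banned states.

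## 5 Related Work

The closest work is Slutzky et al. (2026), which supplies the model and the question. Multi-task imitation in linear systems was studied by Zhang et al. (2023), and imitation under specified robustness constraints by Havens and Hu (2021). Known lower bounds for imitation exploit compounding errors (Simchowitz et al., 2025) or misspecification (Rohatgi et al., 2025). Neither occurs here. In classification, Bubeck et al. (2019) and Degwekar et al. (2019) constructed problems where robustness is computationally harder than accuracy. We know of no earlier separation of this kind between the LQR and the $H_\infty$ controller.

Reducing decryption to learning goes back to Kearns and Valiant (1994). Lattice versions include Klivans and Sherstov (2009) and Tiegel (2024) for intersections of halfspaces. Vardi (2026) obtains, for juntas, the exponent $\log m/(\log\log m)^2$ that Theorem 2 has at constant $C$. Our large-gap certificates are the Merlin–Arthur protocol of Aaronson and Wigderson (2009), written as inner products following Abboud et al. (2017). Our small-gap certificates use quadratic tests, as Klivans and Sherstov do. The new step is an embedding in which the entire optimal controller reveals just one bit, and every approximately safe policy reveals that bit.

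Recovering costs from an LQR is the inverse problem of Kalman (1964), used for imitation by Palan et al. (2020). Our analysis uses the cost-difference identity familiar from Fazel et al. (2018). Proposition 1 combines the comparison with a noncausal controller (Foster and Simchowitz, 2020; Sabag et al., 2021) with the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). Theorem 3 combines feature matching (Abbeel and Ng, 2004), approachability (Blackwell, 1956) and moment relaxations (Lasserre, 2001). Replacing a maximum by a high power for the purpose of learning appears in Balcan et al. (2012).

## 6 Conclusion

In linear-quadratic control, there is an obstacle to generalizing safety that no efficient training method removes, assuming LWE is hard. The obstacle is that worst-case optimal behavior can conceal its own reasons. Our results give two ways around it. A learner can spend quasi-polynomial time matching high moments of the teacher's closed-loop behavior. Alternatively, it can draw on other data, and even demonstrations that ignore safety can help.

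## Appendix A: Theoretical Background

Fix a regular instance, and let $\mathcal R=\{R':I/m\preceq R'\preceq mI\}$. For $R'\in\mathcal R$ and a stabilizing gain $K$, define
$$P_K=\sum_{t\ge0}(A_K^t)^\top(Q+K^\top R'K)A_K^t,\qquad X=R'+B^\top P_KB,\qquad E=R'K+B^\top P_KA_K .$$
Substituting $u=Kx+\nu$ and expanding gives
$$x^\top Qx+u^\top R'u+(Ax+Bu)^\top P_K(Ax+Bu)=x^\top P_Kx+2\nu^\top Ex+\nu^\top X\nu. \tag{2}$$

We use three classical facts (Zhou et al., 1996). The LQR of $(A,B,Q,R')$ is stabilizing, it satisfies $E=0$, and it minimizes $P_K$ in the semidefinite order among stabilizing gains. Comparison with $K=0$ shows that it has $\|P_K\|\le m$.

**Lemma 1.** Let $\kappa=2m^{12}$. Suppose that $K$ is the LQR for some $Q\in\Theta$ and $R'\in\mathcal R$, or that $J(K;Q)\le m^4$. Then $\|K\|\le\kappa$ and $\|A_K^t\|\le\kappa(1-1/\kappa)^t$.

*Proof.* Run $K$ from a state $x$ with no further disturbance. In both cases the action sequence satisfies $\|u\|^2\le m^7\|x\|^2$. In the first case this follows from $\|P_K\|\le m$. In the second it follows by taking the single disturbance $w_0=D^{-1}x$. This bounds $\|K\|$.

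Since $\sum_t\|A^t\|\le m$, the state sequence has norm at most $m(\|x\|+m\|u\|)\le m^6\|x\|$. Hence $S=\sum_t(A_K^t)^\top A_K^t$ satisfies $I\preceq S\preceq m^{12}I$, and
$$A_K^\top SA_K=S-I\preceq(1-m^{-12})S .$$
Iterating gives $\|A_K^t\|^2\le m^{12}(1-m^{-12})^t$. ∎

The function $J(\cdot\,;Q)$ is a supremum of continuous finite-horizon ratios, so it is lower semicontinuous. By Lemma 1 it attains its minimum over gains.

## Appendix B: Proofs of Proposition 1 and Theorem 1

### B.1 Proof of Proposition 1

Take $R'=R$, $K=K_{\rm unsafe}(Q)$, $P=P_K$ and $\gamma=\sqrt{J^*(Q)}$. For $\nu,w\in\ell^2$, let $\mathrm{cost}(\nu,w)$ be the total cost of the actions $u_t=Kx_t+\nu_t$. Substitute $Ax_t+Bu_t=x_{t+1}-Dw_t$ into (2) and sum over $t$. This gives
$$\mathrm{cost}(\nu,w)=\sum_t\nu_t^\top X\nu_t+\sum_t(2x_{t+1}-Dw_t)^\top PDw_t .$$
Since $x_{t+1}=\sum_{i\le t}A_K^{t-i}(B\nu_i+Dw_i)$, completing the square yields
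$$\mathrm{cost}(\nu,w)=V(w)+\|X^{1/2}\nu+\mathcal Tw\|^2, \tag{3}$$
where $V$ does not depend on $\nu$, and
$$(\mathcal Tw)_t=\sum_{i\ge0}T_iw_{t+i},\qquad T_i=X^{-1/2}B^\top(A_K^\top)^iPD .$$
The choice $\nu=-X^{-1/2}\mathcal Tw$ shows that $V\ge0$.

Apply (3) to the trajectory of $K_{\rm safe}(Q)$, whose $\nu$ is in $\ell^2$ by Lemma 1. This gives $V(w)\le\gamma^2\|w\|^2$. Moreover, if $w$ vanishes before time $\tau$, then $\nu_t=0$ for $t\le\tau$, so $\sum_{t\le\tau}\|(\mathcal Tw)_t\|^2\le\gamma^2\|w\|^2$. Thus every submatrix of $\mathcal T$ with row times at most $\tau$ and column times at least $\tau$ has norm at most $\gamma$.

Restrict $\mathcal T$ to a time interval of length $H=2^L$. The restriction is its block diagonal plus $L$ layers. A layer consists of the blocks joining the left and right halves of the dyadic subintervals of one length. These blocks occupy disjoint rows and columns, so each layer has norm at most $\gamma$, as does the diagonal. The restriction therefore has norm at most $(L+1)\gamma$.

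Partition time into intervals of length $H$, the first possibly shorter, and keep only the entries of $\mathcal T$ that lie within an interval. Averaging over the $H$ offsets gives the Toeplitz operator with blocks $(1-i/H)_+T_i$. Hence
$$\|\mathcal T\|\le(L+1)\gamma+\frac1H\sum_i i\|T_i\| .$$
The sum is at most $\mathrm{poly}(m)$ by Lemma 1. By (1), some $L=O(\log m)$ gives $\|\mathcal T\|\le(L+2)\gamma$. Setting $\nu=0$ in (3) yields $J(K;Q)\le(1+(L+2)^2)\gamma^2$. ∎

### B.2 Proof of Theorem 1

Write $E(R';Q)$ for the residual $E$ at $K=K_{\rm unsafe}(Q)$. It is affine in $R'$ and vanishes at $R'=R$. By Lemma 1, its coefficients are bounded by $\mathrm{poly}(m)$ and can be approximated efficiently from a demonstration. Thus
$$\mathcal L(R')=\mathbb E_Q\|E(R';Q)\|_F^2$$
is a convex quadratic whose coefficients are expectations of $\mathrm{poly}(m)$-bounded functions of a demonstration.

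Estimate these coefficients to accuracy $\eta/\mathrm{poly}(m)$, either by statistical queries or by sampling with failure probability $\epsilon/2$. Project the estimated Hessian onto the semidefinite cone, which does not increase its Frobenius error. The result is a convex quadratic within $\eta$ of $\mathcal L$ on $\mathcal R$. Minimizing it over $\mathcal R$ to accuracy $\eta$ gives $\hat R$ with $\mathcal L(\hat R)\le3\eta$.

On a fresh task, return the LQR $\hat K$ of $(A,B,Q,\hat R)$. Let $K=K_{\rm unsafe}(Q)$, $\Delta=\hat K-K$ and $R'=\hat R$. Summing (2) along the trajectories of $\hat K$ gives
$$0\succeq P_{\hat K}-P_K=\sum_t(A_{\hat K}^t)^\top\big(\Delta^\top E+E^\top\Delta+\Delta^\top X\Delta\big)A_{\hat K}^t .$$
Since $X\succeq I/m$, the middle factor dominates $\Delta^\top\Delta/(2m)-2mE^\top E$. Take traces, keep only $t=0$ in the positive part, and apply Lemma 1 to $\hat K$. This gives
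$$\|\Delta\|_F^2\le\mathrm{poly}(m)\,\|E(\hat R;Q)\|_F^2 .$$
By Markov's inequality, $\|\Delta\|^2\le\mathrm{poly}(m)\,\eta/\epsilon$ with probability at least $1-\epsilon/2$.

By Lemma 1, convolution with $(A_K^t)_t$ has norm at most $\mathrm{poly}(m)$ on $\ell^2$. Treat $B\Delta x_t$ as an additional input to this closed loop. For sufficiently small $\|\Delta\|\le1/\mathrm{poly}(m)$, a Neumann series gives
$$\sqrt{J(\hat K;Q)}\le\sqrt{J(K;Q)}+\mathrm{poly}(m)\|\Delta\| .$$
Taking $\eta=1/\mathrm{poly}(m/\epsilon)$, both claims follow from (1) and Proposition 1. The last bound also absorbs the numerical error in computing $\hat K$. ∎

## Appendix C: Proofs of Theorems 2 and 4

Appendix C.1 expresses hard functions through certificates. Appendices C.2 and C.3 embed certificates into control problems. Appendix C.4 turns learners into predictors, and Appendix C.5 sets the parameters.

### C.1 Certificate Systems

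Fix a prime $p$ and a map $\varphi:\mathbb F_p\to\{\pm1\}$. For $a,s\in\mathbb F_p^n$, let $f_s(a)=\varphi(\langle a,s\rangle)$.

**Definition 3.** An *$(M,N,\beta)$-certificate system*, where $0<\beta<1$, consists of:

- for each $a$, a probability vector $v_a\in\mathbb R^M$, computable in time $\mathrm{poly}(M)$, that is uniform on exactly $\rho$ coordinates, with $\rho$ independent of $a$;
- for each $s$, $b\in\{\pm1\}$ and $g\in\mathbb Z_N$, a vector $r_{s,b,g}\in[0,2]^M$.

For all $s$ and $a$, these must satisfy
$$\max_g\langle r_{s,f_s(a),g},v_a\rangle=1,\qquad \max_g\langle r_{s,-f_s(a),g},v_a\rangle\le\beta. \tag{4}$$
The *size* of the system is $S=MN/(\beta(1-\beta))$. We write $g^*(s,a)$ for an index attaining the first maximum.

**Lemma 2.**

1. If $n=d\ell$ and $\beta\le1/2$, there is a certificate system with this $\beta$ and $\log S=O(d\log p+\ell\log(dp/\beta))$.
2. There is a certificate system with $S=\mathrm{poly}(np)$.

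*Proof.* (1) Index coordinates by $(i,t)$ with $1\le i\le\ell$ and $1\le t\le d$. Define
$$\mathsf a_i(Z)=\sum_ta_{i,t}Z^{t-1},\qquad \mathsf s_i(Z)=\sum_ts_{i,t}Z^{d-t},\qquad h=\sum_i\mathsf a_i\mathsf s_i .$$
The coefficient of $Z^{d-1}$ in $h$ is $\langle a,s\rangle$. Identify $\mathbb Z_N$, as a set, with the $N=p^{2d-1}$ polynomials over $\mathbb F_p$ of degree at most $2d-2$.

Choose an extension field $\mathbb F$ with $2d/\beta\le|\mathbb F|\le2dp/\beta$. The $M=|\mathbb F|^{\ell+1}$ coordinates are the pairs $(z,y)\in\mathbb F\times\mathbb F^\ell$. Let $v_a$ be uniform on the pairs $(z,(\mathsf a_i(z))_i)$. With $g_{d-1}$ denoting the coefficient of $Z^{d-1}$ in $g$, set
$$r_{s,b,g}(z,y)=\mathbf 1\Big[\varphi(g_{d-1})=b\ \text{ and }\ g(z)=\sum_iy_i\mathsf s_i(z)\Big].$$
Then $\langle r_{s,b,g},v_a\rangle=\mathbf 1[\varphi(g_{d-1})=b]\cdot\Pr_z[g(z)=h(z)]$. This equals $1$ for $b=f_s(a)$ and $g=h$. For $b=-f_s(a)$ it can be nonzero only if $g\ne h$, and then it is at most $2d/|\mathbb F|\le\beta$.

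(2) Let $t_i(\alpha)\in\{0,\dots,p-1\}$ represent $\alpha s_i$. Let $Y=\sum_it_i(a_i)$, an integer in $[0,np)$, and take $N=np$. The $M=n^2p^2$ coordinates are the tuples $(i,i',\alpha,\alpha')$, and $v_a$ is uniform on the tuples $(i,i',a_i,a_{i'})$. For $0\le g<np$, set $r_{s,b,g}=0$ if $\varphi(g\bmod p)\ne b$. Otherwise set
$$r_{s,b,g}(i,i',\alpha,\alpha')=1-\frac{(t_i(\alpha)-g/n)(t_{i'}(\alpha')-g/n)}{p^2}\in[0,2].$$
In the latter case $\langle r_{s,b,g},v_a\rangle=1-(Y-g)^2/(np)^2$. Thus (4) holds with $\beta=1-(np)^{-2}$. ∎

### C.2 Embedding with a Hidden Action Cost

Fix a certificate system, a key $s$ and a shift $\sigma\in\mathbb Z_N$. Put
$$\Lambda=\frac{1-\beta}{\beta},\qquad\delta=\frac{\beta}{4M},\qquad\varepsilon=\frac{1-\beta}{8N}.$$
For $b\in\{\pm1\}$ and $j,g\in\mathbb Z_N$, we use two kinds of indices $k$. *Pins* will determine the teacher, and *hazards* will punish a wrong policy.

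| Index $k$ | $c_k$ | $d_k$ | $\omega_k$ | $r_k$ |
|---|---|---|---|---|
| pin $(b,j,g)$ | $\varepsilon$ | $1$ | $1$ | $r_{s,b,g}$ |
| hazard $(b,j,\star)$ | $1/4$ | $\delta$ | $\Lambda$ | $r_{s,b,j+\sigma}$ |

In both cases $\omega_kd_k^2\le1$. Define
$$W_k=\frac{\rho\,(\mathrm{Diag}(r_k)+\beta I)}{1+\beta},\qquad \lambda_k=v_a^\top W_kv_a=\frac{\langle r_k,v_a\rangle+\beta}{1+\beta}.$$
Then $(\beta/2)I\preceq W_k\preceq2MI$.

The state consists of scalars $\xi_j$, scalars $e_k$, and vectors $\zeta_k\in\mathbb R^{M+1}$. The action consists of scalars $y_j$ and vectors $z_k\in\mathbb R^M$. Each state coordinate has its own disturbance coordinate. Writing $+$ for the next time step, the dynamics are, for $k=(b,j,\cdot)$,
$$\xi_j^+=w_j,\qquad e_k^+=c_k(y_j-b\xi_j)+d_kw_k,\qquad \zeta_k^+=\tfrac12(z_k,e_k)+\delta w_k'.$$

Let $\Pi_a$ be the orthogonal projection onto the complement of the vector $(v_a,1)$. The task $Q_a$ and the matrix $R$ are defined by the stage cost
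$$\delta^{-2}\sum_k\|\Pi_a\zeta_k\|^2+\frac14\sum_jy_j^2+\sum_k\omega_k\,z_k^\top W_kz_k .$$
We have $z-v_ae=[I,-v_a]\,\Pi_a(z,e)$ and $\|v_a\|\le1$. Therefore
$$\|\Pi_a(z,e)\|^2\ge\tfrac12\|z-v_ae\|^2. \tag{5}$$

Let $K_{a,b}$ be the gain given by $y_j=b\xi_j$ and $z_k=v_ae_k$ for all $j$ and $k$. Its norm is $1$. The matrices $A,B,D,Q_a,K_{a,b}$ are rational, and can be computed in time $\mathrm{poly}(S)$ without knowing $s$ or $\sigma$.

For a policy $\pi$, let $y_j(\pi)$ be its action $y_j$ at time $1$ when the disturbance at time $0$ is a unit impulse on $\xi_j$.

**Proposition 2.** Let $b^*=f_s(a)$ and $j^*=g^*(s,a)-\sigma$.

1. $J^*(Q_a)=1$, and $K_{a,b^*}$ is the only gain attaining it.
2. Every causal policy with $b^*y_{j^*}(\pi)\le0$ has $J(\pi;Q_a)\ge\Lambda/32$.

*Proof.* Let $\beta'=2\beta/(1+\beta)$, so that $\beta'/(1-\beta')=2/\Lambda$. By (4), $\lambda_k\le1$ when $b=b^*$, and $\lambda_k\le\beta'$ when $b=-b^*$. Moreover, $\lambda_k=1$ for the hazard $(b^*,j^*,\star)$ and for all the pins $(b^*,j,g^*)$.

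*The cost of $K_{a,b^*}$.* Under this gain $\Pi_a\zeta_k^+=\delta\Pi_aw_k'$, so $\zeta_k^+$ costs at most $\|w_k'\|^2$. The next action $z_k^+$ costs $\omega_k\lambda_k(e_k^+)^2$.

If $b=b^*$, then $e_k^+=d_kw_k$, and this cost is at most $w_k^2$. If $b=-b^*$, then $e_k^+=2b^*c_k\xi_j+d_kw_k$. The inequality $\beta'(x+y)^2\le y^2+\frac{\beta'}{1-\beta'}x^2$ bounds the cost by
$$w_k^2+\frac8\Lambda\,\omega_kc_k^2\,\xi_j^2 .$$
Including the cost of $y_j$, the total coefficient of $\xi_j^2$ is
$$\frac14+\frac8\Lambda\Big(N\varepsilon^2+\frac\Lambda{16}\Big)=\frac34+\frac{\beta(1-\beta)}{8N}\le1 .$$
Since $\xi_j^+=w_j$, summing over time gives $J(K_{a,b^*};Q_a)\le1$. An impulse on a pin with $\lambda_k=1$ shows that equality holds.

*Uniqueness.* Suppose $J(K;Q_a)\le1$. Fix any state $x$, produce it at time $1$ with the disturbance $D^{-1}x$, and let $(y,z)=Kx$.

Fix $k$ and put $h=\Pi_a(z_k,e_k)/(2\delta)$. At time $1$, apply only the disturbance $w_k'=\theta h$. The state $\zeta_k$ at time $2$ then costs $(1+\theta)^2\|h\|^2$. Hence
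$$(1+\theta)^2\|h\|^2\le\|D^{-1}x\|^2+\theta^2\|h\|^2\qquad\text{for all }\theta>0. \tag{6}$$
This forces $h=0$. By (5), $K$ plays $z_k=v_ae_k$ in every state.

Next fix $j$, take the pin $k=(b^*,j,g^*)$, and put $h=\varepsilon(y_j-b^*\xi_j)$. At time $1$, apply only $w_k=\theta h$. At time $2$ we have $e_k=(1+\theta)h$, and the action $z_k=v_ae_k$ costs $(1+\theta)^2h^2$. So (6) holds again, and $y_j=b^*\xi_j$. Since $x$ was arbitrary, $K=K_{a,b^*}$.

*The cost of a wrong decision.* Apply a unit impulse on $\xi_{j^*}$ and no other disturbance, and let $k=(b^*,j^*,\star)$. Let $e$ and $z$ be the values of $e_k$ and $z_k$ at time $2$. Then $|e|=|y_{j^*}(\pi)-b^*|/4\ge1/4$. By (5), the action $z$ and the state $\zeta_k$ at time $3$ together cost at least
$$\Lambda z^\top W_kz+\frac{\|z-v_ae\|^2}{8\delta^2}.$$
Since $1/(8\delta^2)\ge2M\Lambda$ and $W_k\preceq2MI$, this is at least
$$\Lambda\big[z^\top W_kz+(z-v_ae)^\top W_k(z-v_ae)\big]\ge\frac{\Lambda\lambda_ke^2}2\ge\frac\Lambda{32}.\qquad∎$$

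*Regularity.* The columns of $A$ have disjoint supports and norms at most $1/2$, because $2(N\varepsilon^2+1/16)\le1/4$. The same is true of $B$, so $\|A\|,\|B\|\le1/2$.

Let $m_0=\mathrm{poly}(S)$ be the state dimension. Multiply $Q_a$ and $R$ by $1/(m_0\|Q_a\|)$, a number that does not depend on $a$. This preserves optimal gains and cost ratios, and gives $\|Q_a\|=1/m_0$ and $\|Q_a\|_F\le1$. The matrices $D^{\pm1}$ and $R^{\pm1}$ have norm at most $\mathrm{poly}(S)$.

Finally, add states that have no cost and obey $x^+=w$. The proof of Proposition 2 is unaffected. For an absolute constant $c_0$, we obtain a regular instance in every dimension $m\ge S^{c_0}$, for every distribution of $a$.

### C.3 Embedding with a Hidden Noise Matrix

Modify the construction by deleting all $\zeta_k$ and $z_k$, letting $e_k\in\mathbb R^M$, and setting $c_k=\bar c:=(1-\beta)/4$ for hazards. With $\mathbf 1$ the all-ones vector, use the dynamics and stage cost
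$$Me_k^+=c_k(y_j-b\xi_j)\mathbf 1+W_k^{1/2}w_k,\qquad \sum_k\langle v_a,Me_k\rangle^2+\frac14\sum_jy_j^2 .$$
The gain $K_{a,b}$ is now $y_j=b\xi_j$. Only $D$ depends on $(s,\sigma)$, and regularity follows as before.

**Proposition 3.** Proposition 2 holds for this system, with $1+\bar c^2$ in place of $\Lambda/32$.

*Proof.* We have
$$\langle v_a,Me_k^+\rangle=c_k(y_j-b\xi_j)+\sqrt{\lambda_k}\,\bar w_k,$$
where $\bar w_k$ is the component of $w_k$ along the unit vector $W_k^{1/2}v_a/\sqrt{\lambda_k}$. Under $K_{a,b^*}$, an index with $b=b^*$ costs at most $\bar w_k^2$. By Cauchy–Schwarz, an index with $b=-b^*$ costs at most $\bar w_k^2+4c_k^2\xi_j^2/(1-\beta')$. The total coefficient of $\xi_j^2$ is at most
$$\frac14+\frac8{1-\beta}\big(N\varepsilon^2+\bar c^2\big)\le\frac78 .$$
Thus the cost is at most $1$, and a pin with $\lambda_k=1$ gives equality. For uniqueness, take $k=(b^*,j,g^*)$, $h=\varepsilon(y_j-b^*\xi_j)$ and $\bar w_k=\theta h$, and apply (6).

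Now suppose $b^*y_{j^*}(\pi)\le0$, and let $k=(b^*,j^*,\star)$. Follow the unit impulse on $\xi_{j^*}$ by $\bar w_k=-b^*/\bar c$ at time $1$. The cost at time $2$ is at least $(\bar c+1/\bar c)^2$, while the disturbance energy is $1+1/\bar c^2$. The ratio is $1+\bar c^2$. ∎

### C.4 From Learners to Predictors

**Lemma 3.** Fix either embedding, and a distribution of $a$ for each $s$. Suppose that for all $(s,\sigma)$, with probability at least $2/3$, a learner from the safe teacher returns either a policy whose cost ratio is below the threshold in Proposition 2 (respectively, Proposition 3), or a gain at distance less than $1$ from the teacher's. Then for every $s$, the label $f_s(a)$ of a fresh $a$ can be predicted from labeled examples with probability at least $2/3$. The running time grows by a factor $\mathrm{poly}(m)$, and the SQ complexity is unchanged.

*Proof.* Convert each labeled example $(a,b)$ into $(Q_a,K_{a,b})$. By uniqueness of the optimal gain, this is a correct demonstration for every $\sigma$. Given a fresh $a$, obtain the learner's policy $\pi$, draw $j\in\mathbb Z_N$ uniformly, and output the sign of $y_j(\pi)$.

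Either kind of success implies $f_s(a)\,y_{g^*(s,a)-\sigma}(\pi)>0$. The joint distribution of $(a,\pi)$ does not depend on $\sigma$, so this event has probability at least $2/3$ for each $\sigma$. Averaging over $\sigma$ makes the index $g^*(s,a)-\sigma$ uniform and independent of $(a,\pi)$. ∎

The next lemma collects two standard arguments.

**Lemma 4.**

1. Let $p=2$ and $\varphi(x)=(-1)^x$, and let $a$ be uniform. Prediction with probability $2/3$ for all $s$ has SQ complexity $2^{\Omega(n)}$.
2. Under Assumption 1, there are a map $\varphi$ and distributions of $a$ over $\mathbb F_p^{n+1}$ for which such prediction takes time $2^{\Omega(n)}$.

*Proof.* (1) Fix the coins of a predictor of complexity $T$. Write each query as $\phi^+(a)+b\,\phi^-(a)$, and answer $\mathbb E\phi^+$ whenever this is a valid answer. The functions $f_s$ are orthonormal, so by Parseval's identity this answer is invalid for at most $T^2$ keys.

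Hence all but $T^3$ keys lead to the same transcript, and to the same mean prediction $\hat f(a)\in[-1,1]$. By Parseval's identity again, $\mathbb E_s|\mathbb E_a\hat ff_s|\le2^{-n/2}$. The success probability, averaged over $s$, is at most $\frac12+2^{-n/2}+T^32^{-n}$.

(2) Let $\varphi$ equal $+1$ on the residues in $(-p/4,p/4)$ and $-1$ elsewhere. Given a sample $(\alpha,y)$, draw a uniform sign $b$ and form
$$a=\Big(\alpha,\ y+\mathbf 1[b=-1]\,\tfrac{p-1}2\Big).$$
For LWE samples with secret $s$, this defines a distribution of $a$, and $b=f_{(-s,1)}(a)$ except with probability $e^{-\Omega(n^2)}$.

Run a predictor of time $T\le2^n$ on such pairs $(a,b)$, stopping it after $T$ steps. Accept if it predicts the sign of one further pair. On LWE samples, a union bound shows that we accept with probability at least $2/3-o(1)$. On uniform samples, $b$ is independent of $a$, so we accept with probability at most $1/2$. Assumption 1 gives $\mathrm{poly}(T,n)\ge2^{cn}$. ∎

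### C.5 Setting the Parameters

*Proof of Theorem 2.* Take $\beta=1/(64\lceil C\rceil)$, so that $\Lambda/32>C$. Use Lemma 2(1) and the embedding of Appendix C.2. Since $J^*(Q_a)$ does not depend on $a$, a $C$-safe learner satisfies the hypothesis of Lemma 3. For a small absolute constant $c_1$, let
$$\ell=\Big\lfloor\frac{c_1\log m}{\log C+\log\log m}\Big\rfloor .$$
If $\ell=0$, the claimed bounds are trivial. Otherwise choose the remaining parameters as follows.

- For part 1, take $p=2$ and $d=\lfloor c_1\log m\rfloor$.
- For part 2, take $d=\lfloor c_1\log m/\log\log m\rfloor$ and LWE dimension $d\ell-1$, so that $p=O(\log^6m)$.

In both cases $\log S=O(c_1\log m)$, so $S^{c_0}\le m$ when $c_1$ is small. Lemmas 3 and 4 give the lower bound $2^{\Omega(d\ell)}/\mathrm{poly}(m)$, which is the claimed bound in each case.

To obtain one family for both parts, construct each in dimension $\lfloor m/4\rfloor$ and take direct sums of the two systems and of their tasks, with independent inputs. Normalize and pad after taking the sum. Both summands have optimal cost $1$ before normalization, so the proof of Proposition 2 applies to the sum, and its unique optimal gain is the direct sum of the two optimal gains. Each reduction simulates the other summand with a key of its own. ∎

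*Proof of Theorem 4.* For part 1, use Lemma 2(2) with either embedding. Here $S=\mathrm{poly}(n)$, so we may take $n=m^{\Omega(1)}$. Lemmas 3 and 4 give the bound $2^{m^{\Omega(1)}}$.

For part 2, use the embedding of Appendix C.3 with the parameters of Theorem 2 for $C=2$. Then $\beta=1/128$ and $1+\bar c^2>1.05$. In both parts, the SQ and LWE families are combined by a direct sum as above. ∎

## Appendix D: Proof of Theorem 3

Appendix D.1 reduces the choice of a policy to finitely many variables. Appendix D.2 makes the unknown cost linear in known features, and Appendix D.3 matches the teacher's features.

### D.1 Finite Parameterization

Let $\mathcal B$ be the set of tuples $U=(U_1,\dots,U_H)$ of $m'\times m$ matrices with entries in $[-\kappa^2,\kappa^2]$. The policy $\pi_U$ plays
$$u_t=\sum_{i=1}^HU_i\,Dw_{t-i},$$
with $w_t=0$ for $t<0$. It does not need to know $D$, since $Dw_t=x_{t+1}-Ax_t-Bu_t$. A demonstration $K=K_{\rm safe}(Q)$ gives the tuple $U^Q$ with $U_i^Q=KA_K^{i-1}$, which lies in $\mathcal B$ by Lemma 1.

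For complex $z$ with $|z|=1$, put
$$U(z)=\sum_iU_iz^i,\qquad \Phi(z)=z\sum_{i<H}z^iA^i\,\big(I+BU(z)\big),\qquad G_z(U)=\begin{pmatrix}Q^{1/2}\Phi(z)\\R^{1/2}U(z)\end{pmatrix}D .$$
For a finite net $\mathcal Z$ of rational points on the unit circle, let $\hat J(U)=\max_{z\in\mathcal Z}\|G_z(U)\|^2$.

Set $\eta=1/(16m)$. We can choose $H$ and $|\mathcal Z|$ polynomial in $m$ so that, for all tasks in the support of $\mu$ and all $U\in\mathcal B$,
$$\sqrt{J(\pi_U;Q)}\le\sqrt{\hat J(U)}+\eta\sqrt\Gamma,\qquad \sqrt{\hat J(U^Q)}\le(1+\eta)\sqrt\Gamma. \tag{7}$$

To see this, recall that by Parseval's identity, $\sqrt J$ for a stable linear time-invariant policy is the maximum norm of its transfer matrix on the unit circle. The transfer matrix of $\pi_U$ differs from $G_z(U)$ only through the tail of $\sum_iz^iA^i$. The teacher's transfer matrix differs from $G_z(U^Q)$ through this tail and that of $\sum_iKA_K^{i-1}z^i$. By Lemma 1, both errors are at most $\mathrm{poly}(m,H)(1-1/\kappa)^H$. Finally, $G_z$ is $\mathrm{poly}(m,H)$-Lipschitz in $z$, and $\Gamma\ge m^{-3}$.

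### D.2 Polynomial Features and Rounding

Let $q$ be the least power of two with $C^{q/2}\ge4m^2|\mathcal Z|$. Then $q=O(1+\log m/\log C)$. Define
$$F(U)=\sum_{z\in\mathcal Z}\operatorname{Tr}\big[(G_z(U)^*G_z(U))^q\big]\le m|\mathcal Z|\,\hat J(U)^q. \tag{8}$$
The matrix $G_z^*G_z=D^\top(\Phi(z)^*Q\Phi(z)+U(z)^*RU(z))D$ has degree at most two in $U$ and at most three in $(R,D)$. Hence
$$F(U)=\langle\theta^*,\psi_Q(U)\rangle .$$
Here $\theta^*$ lists the monomials of degree at most $3q$ in the entries of $(R,D)$. The vector $\psi_Q$ consists of real polynomials of degree at most $2q$, and is computable from $A$, $B$ and $Q$. All dimensions and coefficients are bounded by $m^{O(q)}$.

Let $\mathcal M$ be the set of linear functionals $L$ on real polynomials in $U$ of degree at most $2q$ that satisfy:

- $L(1)=1$;
- $L(g^2)\ge0$ whenever $\deg g\le q$;
- $|L(U^\alpha)|\le\kappa^{2|\alpha|}$ for every monomial $U^\alpha$.

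This set contains evaluation at each point of $\mathcal B$. It is described by a bounded semidefinite program of size $m^{O(q)}$, for which integration over the cube with entries in $[-1,1]$ is strictly feasible. We apply $L$ entrywise to matrices and extend it complex-linearly. Note that $L(U)\in\mathcal B$.

**Lemma 5.** For every $L\in\mathcal M$, we have $\hat J(L(U))^q\le L(F)$.

*Proof.* If $Y$ is a matrix polynomial of degree at most $q$, then
$$L(Y^*Y)-L(Y)^*L(Y)=L\big((Y-L(Y))^*(Y-L(Y))\big)\succeq0 .$$
In particular, $\|L(Y)\|^2\le\|L(Y^*Y)\|$. Let $S_z=G_z^*G_z$, and apply this inequality successively to $G_z,S_z,S_z^2,\dots,S_z^{q/2}$ (only to $G_z$ if $q=1$). Since $G_z$ is affine in $U$,
$$\|G_z(L(U))\|^{2q}\le\|L(S_z^q)\|\le\operatorname{Tr}L(S_z^q).$$
These traces are nonnegative, and their sum over $z$ is $L(F)$. ∎

### D.3 The Learner

Start with $\theta_1=0$. In round $t=1,\dots,T$, let $L_{t,Q}\in\mathcal M$ be the output of a deterministic solver that minimizes $\langle\theta_t,L(\psi_Q)\rangle$ to additive error $1$. Define
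$$\Delta_t=\mathbb E_Q\big[L_{t,Q}(\psi_Q)-\psi_Q(U^Q)\big].$$
From demonstrations or statistical queries, compute $\hat\Delta_t$ with $\|\hat\Delta_t-\Delta_t\|\le1/T$. Set $\theta_{t+1}=\theta_t+\hat\Delta_t$. On a fresh task $Q$, draw $t$ uniformly from $\{1,\dots,T\}$ and return $\pi_{\bar U}$, where $\bar U=L_{t,Q}(U)$.

Let $V=m^{O(q)}$ be a uniform bound on $\|\theta^*\|$ and on $\|\Delta_t\|+1$, and take $T=\lceil16V^4m^{6q}\rceil$. The running time and the SQ complexity are $m^{O(q)}$. By Hoeffding's inequality, $m^{O(q)}$ demonstrations make all the estimates accurate with probability at least $1-1/(2m)$. Condition on this event.

Evaluation at $U^Q$ belongs to $\mathcal M$, so $\langle\theta_t,\Delta_t\rangle\le1$. Also $\|\theta_t\|\le TV$. Therefore
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2+2V+V^2\le\|\theta_t\|^2+5V^2 .$$
It follows that $\|\sum_t\Delta_t\|\le\sqrt{5T}\,V+1$, and so
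$$\frac1T\sum_t\langle\theta^*,\Delta_t\rangle\le\frac{4V^2}{\sqrt T}\le m^{-3q}\le\Gamma^q .$$
Combining this with Lemma 5, (7) and (8) gives
$$\mathbb E_{t,Q}\,\hat J(\bar U)^q\le\mathbb E_{t,Q}\,L_{t,Q}(F)\le\mathbb E_QF(U^Q)+\Gamma^q\le2m|\mathcal Z|(1+\eta)^{2q}\Gamma^q .$$

Since $C\ge1+1/m$, we have $C^{1/4}\ge1+2\eta$, and hence $\sqrt C-\eta\ge C^{1/4}(1+\eta)$. By (7), the event $J(\pi_{\bar U};Q)>C\Gamma$ thus implies
$$\hat J(\bar U)^q>C^{q/2}(1+\eta)^{2q}\Gamma^q .$$
By Markov's inequality, its probability is at most $2m|\mathcal Z|\,C^{-q/2}\le1/(2m)$. The total failure probability is at most $1/m$. ∎
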